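\documentclass[10pt,journal,compsoc]{IEEEtran}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{A Short Proof of Time-Threshold Optimality in the SIR-SI Fluid Model of Influence and Content Spread}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\IEEEcompsoctitleabstractindextext{
\begin{abstract}
In the SIR-SI fluid model of Venkatramanan and Kumar, interest in an item of content spreads among mobile nodes while the item itself is copied between them. The control is the probability of copying to a node that is not yet interested (a \emph{relay}), and no relay holds the item initially. The cost is the time taken to reach a delivery target, plus a nonnegative multiple of the fraction of nodes that are relays holding a copy at that time. Venkatramanan and Kumar proved that it is optimal to copy to relays up to some instant and never afterwards. We give a shorter, self-contained proof of their theorem, valid over all measurable controls. It rests on a single lemma: a control that is ahead of a time-threshold policy in deliveries is, at the same instant, also ahead of it in relay copies. The lemma follows from one application of Gronwall's inequality.
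\end{abstract}
}
\maketitle

\section{Introduction}
A mobile opportunistic network carries content by copying it from one device to another when the two happen to meet. The nodes that want the content are called \emph{destinations}, and the others are called \emph{relays}. A copy given to a relay speeds up delivery, and the relay may later come to want the content itself. If it does not, the copy is wasted. The content provider must therefore decide when to use the relays.

Venkatramanan and Kumar \cite{vk12} studied this question in a fluid model in which interest spreads as an SIR epidemic and the content spreads as a controlled SI epidemic. Their main result \cite[Theorem~5]{vk12} is that a time-threshold policy minimizes a weighted sum of delivery time and wasted copies. In this paper we give a simpler proof of that result.

\noindent\emph{Literature Survey:} Threshold rules are common in the control of delay tolerant networks. Altman et al.\ \cite{altman10} obtained them for fluid models with a deadline and an energy constraint, and Singh et al.\ \cite{singh11} for delivery to a fixed set of destinations. Eshghi et al.\ \cite{eshghi14} obtained them for energy-aware epidemic routing, with either a fixed or a free terminal time. In these models relays do not turn into destinations.

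The closest work is \cite{vk12}, which has a journal version \cite{vk14}; all statement numbers and comparisons below refer to \cite{vk12}. The proof there, which is the only one known to us, consists of six lemmas. Lemmas~2--4 adapt Kamke's comparison theorem (see \cite{smith95}) and apply it to two different systems. Lemma~5 shows that the delivery time depends continuously on the threshold, and deduces that the amounts of waste produced by threshold policies fill an interval. Lemmas~6 and~7 then treat an arbitrary control according to whether its waste lies inside or outside this interval.

We retain two observations from that proof, and verify both afresh. One is the sign pattern of the drift \cite[Lemma~3]{vk12}. The other is that, after the threshold, a lead in relay copies over the threshold policy cannot be lost \cite[proof of Lemma~6]{vk12}. Applying Gronwall's inequality to the positive part of a difference of solutions is a standard way to prove comparison principles; see, for example, \cite{valero12} and \cite[Section~10]{bothe26}. Optimizing jointly over the terminal time and the threshold also appears in \cite{eshghi14}.

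\noindent\emph{Contributions:} The model and the theorem are due to \cite{vk12}. We simplify the proof in two ways.
\begin{enumerate}
\item We compare an arbitrary control with a threshold policy by one estimate that holds on both sides of the threshold (Lemma~\ref{lem:lead}). No comparison theorem is invoked, and no subsystem needs separate treatment.
\item We match the delivery \emph{time} of the given control, whereas \cite{vk12} matches its \emph{waste}. Trajectories are then compared at one fixed instant. The continuity of the delivery time, the interval of achievable waste, and the case of waste outside that interval all drop out of the argument.
\end{enumerate}
The only results on differential equations that we use are Gronwall's inequality and the existence and uniqueness of solutions under a Lipschitz condition.

\noindent\emph{Outline:} Section~\ref{sec:model} recalls the model and the cost, and Section~\ref{sec:control} proves the theorem. Appendix~\ref{app:exist} checks that the trajectories are well defined, and Appendix~\ref{app:compare} proves the lemma.

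\section{Interest and Content: The SIR-SI Model}
\label{sec:model}

\subsection{Drift Equations}
All state variables are fractions of the population. Let $d$ and $b$ denote the infectious and the non-infectious destinations, $a=b+d$ all destinations, and $s=1-a$ the relays. Let $x_d$, $x_b$ and $y$ be the parts of $d$, $b$ and $s$ that hold the content, and put $x=x_b+x_d$. The parameters are the meeting rate $\lambda>0$, the recovery rate $\beta\ge0$ and the influence probability $\Gamma\in[0,1]$.

A \emph{control} is a measurable function $\sigma:[0,\infty)\to[0,1]$, giving the probability of copying to a relay. The o.d.e.\ system of \cite{vk12} is
\begin{align}
\dot b&=\beta d, \label{eq:b}\\
\dot d&=-\beta d+\lambda\Gamma ds, \label{eq:d}\\
\dot x_b&=\beta x_d+\lambda(b-x_b)(x+y), \label{eq:xb}\\
\dot x_d&=\lambda\Gamma(d-x_d)y+\lambda\Gamma x_d s\nonumber\\
&\qquad+\lambda(d-x_d)(x+y)-\beta x_d, \label{eq:xd}\\
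\dot y&=-\lambda\Gamma dy+\sigma g, \label{eq:y}
\end{align}
where $g=\lambda(s-y)\big(x_b+y+(1-\Gamma)x_d\big)$. The initial state satisfies
\begin{equation}
\label{eq:init}
\begin{gathered}
b(0)=x_b(0)=y(0)=0,\\
0\le x_d(0)\le d(0)\le1.
\end{gathered}
\end{equation}

The functions $b,d,s$ do not depend on the control. Since $\dot s=-\lambda\Gamma ds$, the function $a$ is nondecreasing, and it has a limit $a(\infty)$. We write $\mathbf w=(x_b,x_d,y)$, and indicate the control by a subscript, as in $\mathbf w_\sigma$, $x_\sigma$, $y_\sigma$. For $0\le\tau<\infty$, the \emph{time-threshold policy} with threshold $\tau$ is
\[
\sigma_\tau(t)=\begin{cases}1,&0\le t<\tau,\\ 0,&t\ge\tau,\end{cases}
\]
and we shorten the subscript $\sigma_\tau$ to $\tau$.

Two routine facts will be used. First, each control yields a unique trajectory, and this lies in the box
\[
K(t)=[0,b(t)]\times[0,d(t)]\times[0,s(t)]
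\]
at each time $t$ (Appendix~\ref{app:exist}). Second, $\mathbf w_\tau(t)$ is jointly continuous in $(\tau,t)$ (end of Appendix~\ref{app:compare}).

\subsection{The Optimization Problem}
Fix $\alpha\in[0,1]$ and $\psi\ge0$, and let $\theta=\alpha a(\infty)$ be the delivery target. The \emph{target time} and the \emph{cost} of a control are
\begin{align}
T_\sigma&=\inf\{t\ge0:x_\sigma(t)\ge\theta\},\nonumber\\
C_\sigma&=T_\sigma+\psi\,y_\sigma(T_\sigma). \label{eq:cost}
\end{align}
Both are taken to be $\infty$ if the target is never reached. The problem is to minimize $C_\sigma$ over all controls.

\section{Optimal Control}
\label{sec:control}
We now prove the theorem of Venkatramanan and Kumar.

\begin{theorem}
\label{thm:main}
Let $\lambda>0$, $\beta\ge0$, $\psi\ge0$ and $\Gamma,\alpha\in[0,1]$. For the system (\ref{eq:b})--(\ref{eq:init}) with the cost (\ref{eq:cost}), there is a threshold $\tau^\star\in[0,\infty)$ such that $C_{\tau^\star}\le C_\sigma$ for every control $\sigma$.
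\end{theorem}

The proof uses the following lemma, which is proved in Appendix~\ref{app:compare}.

\begin{lemma}
\label{lem:lead}
Let $\sigma$ be any control and let $0\le\tau\le T<\infty$. If $x_\sigma(T)>x_\tau(T)$, then $\tau<T$ and $y_\sigma(T)>y_\tau(T)$.
\end{lemma}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
If $x(0)\ge\theta$, all controls cost $0$. If no control reaches the target, all controls cost $\infty$. We may therefore assume that $x(0)<\theta$ and that some control reaches the target.

\emph{Step 1: Under every control, $x$ is strictly increasing.}
We have $x_d(0)>0$, since otherwise $\mathbf w\equiv0$ under every control. As $\dot x_d\ge-\beta x_d$, the function $x_d$ stays positive. Adding (\ref{eq:xb}) and (\ref{eq:xd}) gives
\[
\dot x=\lambda(a-x)(x+y)+\lambda\Gamma(d-x_d)y+\lambda\Gamma x_ds,
\]
a sum of three nonnegative terms. If $\Gamma s(0)>0$, the last term is always positive. If $\Gamma s(0)=0$, the last two terms vanish and $a$ is constant. Then $a-x$ solves the linear equation $\dot h=-\lambda(x+y)h$ with $h(0)\ge\theta-x(0)>0$, so the first term is always positive. In either case $\dot x>0$, and hence
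\begin{equation}
\label{eq:hit}
x_\tau(T)=\theta\iff T=T_\tau\qquad(0\le T<\infty).
\end{equation}

\emph{Step 2: If $T_\sigma<\infty$, there is a threshold $\tau$ with}
\begin{equation}
\label{eq:dom}
\tau\le T_\tau\le T_\sigma,\qquad y_\tau(T_\tau)\le y_\sigma(T_\sigma).
\end{equation}
Put $T=T_\sigma$, so that $x_\sigma(T)=\theta$. Take the smallest threshold that meets the target by time $T$:
\[
\tau=\min\{r\in[0,T]:x_r(T)\ge\theta\}.
\]
The minimum exists because the set is closed and, by Lemma~\ref{lem:lead}, contains $r=T$.

If $\tau=0$, then $y_\tau\equiv0$ and $T_\tau\le T$, so (\ref{eq:dom}) holds. If $\tau>0$, then every $r\in[0,\tau)$ satisfies $x_r(T)<\theta=x_\sigma(T)$, and therefore $y_r(T)<y_\sigma(T)$ by Lemma~\ref{lem:lead}. Letting $r\uparrow\tau$ gives $x_\tau(T)=\theta$ and $y_\tau(T)\le y_\sigma(T)$. By (\ref{eq:hit}) we have $T_\tau=T$, and (\ref{eq:dom}) holds again.

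\emph{Step 3: The minimum is attained.} The set
\[
\mathcal M=\{(\tau,T):0\le\tau\le T<\infty,\ x_\tau(T)=\theta\}
\]
is closed, and it is nonempty by Step~2. On $\mathcal M$ the function $T+\psi y_\tau(T)$ is continuous and at least $T$, so its sublevel sets are compact. It therefore has a minimizer $(\tau^\star,T^\star)$. By (\ref{eq:hit}), this function equals $C_\tau$ on $\mathcal M$. For any control $\sigma$ of finite cost, Step~2 gives a point $(\tau,T_\tau)\in\mathcal M$ with $C_\tau\le C_\sigma$. Hence $C_{\tau^\star}\le C_\sigma$.
\end{IEEEproof}

\textit{Remarks:} Reaching the target sooner does not by itself lower the cost. Relays keep turning into destinations, so $y_\tau$ can fall after the threshold, and an earlier target time can mean more waste. The choice of the smallest threshold in Step~2 avoids this difficulty: the chosen policy either reaches the target exactly at $T_\sigma$ or wastes nothing.

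Step~2 does not involve the form of the cost. The same proof therefore covers any cost $\Phi(T_\sigma,y_\sigma(T_\sigma))$, again taken to be $\infty$ when $T_\sigma=\infty$, where $\Phi$ is continuous, nondecreasing in each argument, and satisfies $\Phi(T,0)\to\infty$ as $T\to\infty$.

\section{Conclusions}
In this paper we gave a short proof that a time-threshold policy is optimal for the SIR-SI fluid model. For any control that reaches the target, the smallest threshold that reaches it by the same time is no worse in delay or in waste. Compactness then supplies an optimal threshold. As in \cite{vk12}, the theorem concerns the controlled o.d.e., and makes no assertion about optimality in a finite population.

\appendices

\section{Existence of the Trajectories}
\label{app:exist}
The equations $\dot d=(\lambda\Gamma s-\beta)d$ and $\dot s=-\lambda\Gamma ds$ preserve the signs of $d$ and $s$, and then $\dot b\ge0$. Thus $\mathbf k=(b,d,s)$ has nonnegative entries with sum $1$, and exists for all $t\ge0$.

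Write (\ref{eq:xb})--(\ref{eq:y}) as $\dot{\mathbf w}=f(t,\mathbf w,\sigma(t))$. Solutions are understood to be absolutely continuous and to satisfy the equation almost everywhere. For $\mathbf w\in K(t)$, inspection of the three equations shows that
\[
f_i\ge0\ \text{ if }w_i=0,\qquad f_i\le\dot k_i\ \text{ if }w_i=k_i.
\]
Let $P_t$ be the coordinatewise projection onto $K(t)$. The drift $f(t,P_t\mathbf w,\sigma(t))$ is bounded, measurable in $t$ and uniformly Lipschitz in $\mathbf w$, so it has a global solution starting from $\mathbf w(0)\in K(0)$. Along this solution, $w_i$ cannot decrease while it is negative, and $w_i-k_i$ cannot increase while it is positive. The solution therefore stays in $K(t)$ and solves the original equation. It is unique because $f$ is locally Lipschitz in $\mathbf w$, uniformly in $t$ and $\sigma$.

\section{Comparison with a Time-Threshold Policy}
\label{app:compare}
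On $K(t)$ we have $0\le g\le\lambda$, and the Jacobian of $f$ with respect to $\mathbf w$ has the form
\[
\begin{pmatrix}
* & \beta+\lambda(b-x_b) & \lambda(b-x_b)\\
\lambda(d-x_d) & * & \lambda(1+\Gamma)(d-x_d)\\
\lambda\sigma(s-y) & \lambda\sigma(1-\Gamma)(s-y) & *
\end{pmatrix}.
\]
Its off-diagonal entries are nonnegative, and all its entries are bounded in absolute value by a constant $L=L(\lambda,\beta)$.

Let $\mathbf u=(u_1,u_2,u_3)=\mathbf w_\sigma-\mathbf w_\tau$. Then $\mathbf u(0)=0$ and, almost everywhere,
\begin{equation}
\label{eq:diff}
\dot{\mathbf u}=A(t)\mathbf u+(\sigma-\sigma_\tau)\,g_\sigma\,(0,0,1)^{\mathsf T}.
\end{equation}
Here $g_\sigma$ is $g$ evaluated along $\mathbf w_\sigma$, and $A(t)$ is the average of the Jacobian, at the control value $\sigma_\tau(t)$, over the segment from $\mathbf w_\tau(t)$ to $\mathbf w_\sigma(t)$. This segment lies in $K(t)$, so $|A_{ij}|\le L$ for all $i,j$, and $A_{ij}\ge0$ for $i\ne j$.

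\begin{IEEEproof}[Proof of Lemma~\ref{lem:lead}]
Let $u_i^+=\max(u_i,0)$ and $V=\sum_i(u_i^+)^2$. We have
\[
u_i^+A_{ij}u_j\le L\,u_i^+u_j^+ .
\]
This holds for $i\ne j$ because $0\le A_{ij}\le L$, and for $i=j$ because $u_i^+u_i=(u_i^+)^2$. Since $\dot V=2\sum_iu_i^+\dot u_i$ and $(\sum_iu_i^+)^2\le3V$, Equation~(\ref{eq:diff}) gives
\[
\dot V\le6LV+2g_\sigma\,u_3^+\,(\sigma-\sigma_\tau)
\]
almost everywhere. Now $V(0)=0$, while $V(T)>0$ because $u_1(T)+u_2(T)>0$. By Gronwall's inequality, the last term must be positive at some time $t_0\in(0,T)$. At that time
\[
\sigma(t_0)>\sigma_\tau(t_0)\quad\text{and}\quad u_3(t_0)>0.
\]
The first inequality forces $\tau\le t_0<T$. Hence $\sigma_\tau=0$ on $[t_0,T]$, and there (\ref{eq:y}) gives $\dot u_3\ge-\lambda\Gamma d\,u_3$. Thus $u_3$ stays positive on $[t_0,T]$, and in particular $y_\sigma(T)>y_\tau(T)$.
\end{IEEEproof}

\textit{Continuity in the threshold:} Taking $\sigma=\sigma_r$ in (\ref{eq:diff}) and applying Gronwall's inequality gives
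\[
\|\mathbf w_r(t)-\mathbf w_\tau(t)\|_1\le\lambda\,|r-\tau|\,e^{3Lt}.
\]
Since $f$ is bounded on the boxes $K(t)$, the trajectories are also Lipschitz in $t$, uniformly in $\tau$. Hence $\mathbf w_\tau(t)$ is jointly continuous in $(\tau,t)$.

\begin{thebibliography}{9}

\bibitem{vk12}
S.~Venkatramanan and A.~Kumar, ``Spread of influence and content in mobile opportunistic networks,'' arXiv:1208.6454, 2012.

\bibitem{altman10}
E.~Altman, T.~Ba\c{s}ar, and F.~De~Pellegrini, ``Optimal monotone forwarding policies in delay tolerant mobile ad-hoc networks,'' \emph{Performance Evaluation}, vol.~67, no.~4, pp.~299--317, 2010.

\bibitem{singh11}
C.~Singh, E.~Altman, A.~Kumar, and R.~Sundaresan, ``Optimal forwarding in delay tolerant networks with multiple destinations,'' arXiv:1110.6127, 2011.

\bibitem{eshghi14}
S.~Eshghi, M.~H.~R. Khouzani, S.~Sarkar, N.~B. Shroff, and S.~S. Venkatesh, ``Optimal energy-aware epidemic routing in DTNs,'' arXiv:1403.1642, 2014.

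\bibitem{vk14}
S.~Venkatramanan and A.~Kumar, ``Co-evolution of content spread and popularity in mobile opportunistic networks,'' \emph{IEEE Transactions on Mobile Computing}, vol.~13, no.~11, pp.~2498--2509, 2014.

\bibitem{smith95}
H.~L. Smith, \emph{Monotone Dynamical Systems: An Introduction to the Theory of Competitive and Cooperative Systems}. American Mathematical Society, 1995.

\bibitem{valero12}
J.~Valero, ``A weak comparison principle for reaction-diffusion systems,'' arXiv:1205.4160, 2012.

\bibitem{bothe26}
D.~Bothe, ``Existence and qualitative theory for nonlinear accretive evolutions with Carath\'eodory forcing,'' arXiv:2608.18338, 2026.

\end{thebibliography}

\end{document}
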